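# Warm Up and Carry On: Global Convergence of StopGrad Training with Feature Learning, and a case study on Flow Maps

Claude

*Autonomous unpublished manuscript*

## Abstract

Stopgrad updates need not descend any objective. Their convergence is understood in function space, for linear or nearly linear models, and under strong regularization. We prove a *stopgrad warm-up principle* for networks that learn their features. For a monotone stopgrad objective, noisy SGD with a linear learning-rate warm-up converges from random initialization, at any regularization strength, on a wide average of bounded smooth subnetworks. The result holds at finite width, with discrete steps and batch size one. Width and runtime are polynomial in the problem parameters and in the Poincaré constant of the equilibria. For affine objectives, strict monotonicity is necessary and sufficient for learning on all such architectures. We apply the principle to temporal-difference learning, MeanFlow, improved MeanFlow, and Eulerian and Lagrangian self-distillation, without pretraining. Warm-up is essential: we construct a realizable MeanFlow problem that is solved with it and never solved without it.

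## 1 Introduction

Many models are trained by regression onto a target computed from the model itself, with a stop gradient (*stopgrad*) on the target. Temporal-difference (TD) learning works this way [1], as do the leading objectives for one-step generation [2, 3, 4]. The resulting update, a *semi-gradient*, is in general not the gradient of any loss.

Shen et al. [5] characterized the stationary points of these objectives. For flow maps, they also proved convergence when the function itself is updated, with infinite capacity and in continuous time. For self-distillation they assume a perfectly pretrained velocity. They leave open what happens when the weights of a network are updated by SGD.

The main difficulty is that features move. A network multiplies the functional update by its tangent kernel. If the kernel is fixed, it defines a norm in which a monotone update contracts. If it changes, there is no fixed norm and no decreasing loss, and even on-policy TD can diverge [1]. The most recent feature-learning result for TD [6] requires the regularization to overpower the moving target, so its bias cannot be sent to zero.

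We show that learning-rate warm-up overcomes this difficulty. Our contributions are as follows.

★ **We prove a *stopgrad warm-up principle*** (§3). Under a condition weaker than monotonicity, finite-width noisy SGD with warm-up reaches the unique regularized solution, however weak the regularization. This gives arbitrarily accurate last iterates for TD(0) with feature learning, for every discount factor and without reversibility.

★ **We show that MeanFlow learns the true flow map from scratch with all layers trained** (§4.1). On a finite dataset, it adapts to hidden low-dimensional structure.

★ **We remove the pretraining assumption for improved MeanFlow and for slim Eulerian and Lagrangian self-distillation** (§4.2). These objectives are nonlinear, and one network learns both the velocity and the flow map.

★ **We show that neither monotonicity nor warm-up can be dropped** (§5). An affine objective can be trained on every admissible architecture exactly when it is strictly monotone. Without warm-up, MeanFlow can fail forever, even at infinite width.

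## 2 Stopgrads in Networks: from Autograd to Particles

**Semi-gradients.** Let $H$ be the $L^2$ space of the training inputs. The objective $\frac12\mathbb E|f(\mathbf x)-\mathrm{SG}\{T[f,\mathbf y](\mathbf x)\}|^2$ has semi-gradient $g[f]=f-\mathbb E[T[f,\mathbf y]\mid \mathbf x]\in H$ [5].

**Networks.** A *unit* is a map $\varphi:\mathbb R^p\to H$. It can be one neuron or an entire deep network. For a probability measure $\rho$ on $\mathbb R^p$, define
$$f_\rho=\int\varphi\,d\rho,\qquad G(\rho)=g[f_\rho],\qquad V_\rho(\theta)=\langle\varphi(\theta),G(\rho)\rangle .$$
A network of width $m$ corresponds to $\rho=\frac1m\sum_j\delta_{\theta^j}$. This is the mean-field scaling [7], in which units move by order one however large $m$ is. On a minibatch $\xi$, autograd returns $\frac1m\hat s(\theta^j,\rho;\xi)$ for unit $j$, where $\mathbb E_\xi\,\hat s(\theta,\rho;\xi)=\nabla V_\rho(\theta)$.

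**Training.** Initialize the units independently from $\rho_0=\mathcal N(0,I_p)$. Let $\hat\rho_k$ be their empirical measure at step $k$. With independent minibatches $\xi_k$ of any size and independent standard Gaussians $z^j_k$, iterate
$$\theta^j_{k+1}=(1-\eta)\theta^j_k-\eta\,\beta(k\eta)\,\hat s(\theta^j_k,\hat\rho_k;\xi_k)+\sqrt{2\eta}\,z^j_k,\qquad \beta(\tau)=B\min\{\tau/\tau_w,1\}. \tag{1}$$
The learning rate rises linearly until time $\tau_w$, while the decay and noise per step stay fixed. After warm-up, (1) is stopgrad SGD with weight decay and temperature both equal to $1/B$. Its infinite-width, continuous-time version is
$$d\theta_\tau=-\big(\theta_\tau+\beta(\tau)\nabla V_{\nu_\tau}(\theta_\tau)\big)d\tau+\sqrt2\,dW_\tau,\qquad \nu_\tau=\mathrm{Law}(\theta_\tau),\quad\nu_0=\rho_0. \tag{2}$$

We write $\|\rho-\nu\|_1\le2$ for the total variation norm, and $W_1,W_2$ for Wasserstein distances.

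> **Assumption 1 (Regularity).** For some $L\ge1$ and all $\theta,\rho,\nu,n$:
>
> (a) $\|\varphi\|\le L$, and $\varphi$ and $\nabla\varphi$ are $L$-Lipschitz.
>
> (b) $\|G(\rho)\|\le L$ and $\|G(\rho)-G(\nu)\|\le L\min\{\|\rho-\nu\|_1,W_1(\rho,\nu)\}$.
>
> (c) The empirical measure $\nu^{(n)}$ of $n$ independent draws from $\nu$ satisfies $\mathbb E\|G(\nu^{(n)})-G(\nu)\|\le L/\sqrt n$.
>
> (d) $\mathbb E_\xi|\hat s(\theta,\rho;\xi)|^4\le L^4$.

## 3 Stopgrad Warm-up Principle

> **Definition 1 (Equilibria and stability).** A probability measure $\rho$ is an *equilibrium at level $\beta$* if $d\rho/d\rho_0\propto e^{-\beta V_\rho}$. The problem is *stable up to level $B$* if every equilibrium $\rho$ at every level $\beta\in[0,B]$ satisfies
> $$\beta\,\langle G(\nu)-G(\rho),f_\nu-f_\rho\rangle\ge-\tfrac14\|\nu-\rho\|_1^2\quad\text{for all probability measures }\nu. \tag{3}$$

A *monotone* semi-gradient, meaning $\langle g[f]-g[\bar f],f-\bar f\rangle\ge0$, is stable at all levels for every unit. The slack in (3) will accommodate self-distillation.

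The Poincaré constant of $\rho$ is the least $C$ such that $\mathrm{Var}_\rho(\psi)\le C\int|\nabla\psi|^2d\rho$ for all $\psi$.

> **Theorem 1 (Stopgrad Warm-up Principle).** Suppose Assumption 1 holds and the problem is stable up to level $B\ge1$. Put $\Lambda=BL^2$. Then each level $\beta\le B$ has exactly one equilibrium $\rho_\beta$. Let $C_P\ge1$ bound their Poincaré constants; $C_P=e^{2\Lambda}$ is always valid. Choose
> $$0<\delta\le\frac1{4\Lambda},\qquad \tau_w\ge\frac{250\,C_P^2\Lambda^2}{\delta},\qquad \bar\tau\ge\tau_w .$$
> There is a universal polynomial $\mathsf P$ such that, if $m,\,1/\eta\ge \mathsf P(\Lambda,C_P,p,\bar\tau,1/\delta)$, every iterate of (1) with $\tau_w\le k\eta\le\bar\tau$ satisfies
> $$\mathbb E\Big\|\int\chi\,d(\hat\rho_k-\rho_B)\Big\|\le2\delta$$
> for every 1-Lipschitz map $\chi$ from $\mathbb R^p$ into the unit ball of a Hilbert space. In particular,
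> $$\mathbb E\|f_{\hat\rho_k}-f_{\rho_B}\|\le2L\delta .$$

The proof is in §A. The Gaussian initialization is the equilibrium at level zero. Stability makes the equilibria form a Lipschitz path and gives each one a basin of attraction of radius $1/(4\Lambda)$ in a negative Sobolev norm. A slow warm-up never leaves these basins.

To reach finite width, we compare the network with a test unit driven by the network's own residual. This comparison loses only a polynomial in the training time, whereas the usual Grönwall argument loses an exponential.

It remains to bound the error of $f_{\rho_B}$. Write $K(\rho)=\mathrm{KL}(\rho\|\rho_0)$.

> **Corollary 1 (Accuracy).** Suppose Assumption 1 holds and $g[f]=A(f-f^*)$, with $A$ linear. Suppose $\langle h,Ah\rangle\ge c\|h\|^2$, with $0<c\le1$, on a linear space containing every $f_\rho-f^*$. Then Theorem 1 applies for every $B\ge 1$, and:
>
> **(a)** For every probability measure $\rho^\circ$,
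> $$\|f_{\rho_B}-f^*\|\le\frac2c\|G(\rho^\circ)\|+\sqrt{\frac{K(\rho^\circ)}{cB}} .$$
>
> **(b)** If $f^*=f_{\rho^\circ}$ with $d\rho^\circ/d\rho_0\propto e^{-\langle\varphi,Y\rangle}$ for some $Y\in H$, then $\|f_{\rho_B}-f^*\|\le\|Y\|/(cB)$, and $C_P=e^{6L\|Y\|/c}$ is valid for all $B$. Accuracy $\varepsilon$ then requires width and iteration count polynomial in $1/\varepsilon$.

The proof is in §B.

**Connection to reinforcement learning.** Consider TD(0) with bounded rewards, discount $\gamma<1$, and transitions drawn independently from a stationary chain with kernel $P$. Then $A=I-\gamma P$ and $c=1-\gamma$, because $P$ is nonexpansive in $H$ [1]. Assumption 1 holds if the unit and its first two parameter derivatives are uniformly bounded.

Thus (1) learns, to any accuracy, every value function in the closed convex hull of the units. A bound of type (a) for TD equilibria is due to Settai et al. [6]. Theorem 1 shows that training reaches these equilibria for large $B$, where the bound is small.

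## 4 Feature Learning with Stopgrad Flow Map Objectives

**Flow maps.** Let $\mathbf x_t=\alpha_t\mathbf x_0+\sigma_t\mathbf x_1$ interpolate between Gaussian noise and data in $\mathbb R^d$. Its velocity is $v(t,x)=\mathbb E[\dot{\mathbf x}_t\mid\mathbf x_t=x]$. A model $f$ defines
$$F(t,u,x)=x+(u-t)f(t,u,x),\qquad f_\Delta(t,x)=f(t,t,x).$$
The true $f^*$ is the one for which $F^*$ is the flow of $v$ from time $t$ to time $u$. We consider the four regression targets studied in [5], where ESD and LSD denote Eulerian and Lagrangian self-distillation.

| Objective | Stopgrad target for $f(t,u,\mathbf x_t)$ | Density of $(t,u)$ on $0\le t\le u\le1$ |
|---|---|---|
| MeanFlow | $\dot{\mathbf x}_t+(u-t)(\partial_tf+\partial_xf\,\dot{\mathbf x}_t)$ | uniform |
| Improved MeanFlow | $\dot{\mathbf x}_t+(u-t)(\partial_tf+\partial_xf\,f_\Delta)$ | uniform |
| Slim ESD | $f_\Delta+(u-t)(\partial_tf+\partial_xf\,f_\Delta)$ | uniform |
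| Slim LSD | $f_\Delta(u,F)-(u-t)\partial_uf$ | $\propto e^{-2M(u-t)}$ |

Let $\mu$ be the law of $(t,u,\mathbf x_t)$. We assume the standing conditions of §C, where $M$ bounds the unit and its input derivatives. These conditions imply Assumption 1. They cover tanh networks of any depth whose weights are parameterized as $R\tanh(\theta_i)$. The simplest example is
$$\varphi(a,w)(t,u,x)=R\tanh(a)\,\tanh\!\big(R\tanh(w)\cdot(t,u,x,1)\big),\qquad a\in\mathbb R^d,\ w\in\mathbb R^{d+3}. \tag{4}$$

### 4.1 MeanFlow

> **Corollary 2 (MeanFlow).** Take $H=L^2(\mu)$.
>
> **(a)** Corollary 1 applies with $c=\frac12$.
>
> **(b)** For every data law satisfying §C and every $\varepsilon>0$, there are $R,B,\tau_w,m,\eta,k$ such that training the unit (4) by (1) gives $\mathbb E\|f_{\hat\rho_k}-f^*\|\le\varepsilon$. The law of the one-step sample $F(0,1,\mathbf x_0)$ is within $\varepsilon$ of the data law in expected $W_2$ distance.
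>
> **(c)** Suppose training reuses $n$ independent data points, with fresh times and noise. Theorem 1 applies conditionally on the dataset. Its equilibrium $\tilde\rho_B$ satisfies, in the population norm and for every $\rho^\circ$,
> $$\mathbb E\|f_{\tilde\rho_B}-f^*\|\le4\|G(\rho^\circ)\|+\sqrt{\frac{3K(\rho^\circ)}B+\frac{6BL^2}n}.$$

The proof is in §D. Part (c) shows the statistical benefit of moving features. Concentrating the units near a few unknown directions costs only $O(d\log d)$ in relative entropy.

For example, take $(\alpha_t,\sigma_t)=(\cos\frac{\pi t}2,\sin\frac{\pi t}2)$. Let the data have a fixed law on an unknown $r$-dimensional subspace, with independent standard Gaussian coordinates on its complement. Then accuracy $\varepsilon$ needs at most $Cd^{\,c_0}$ data points (§D). Here $C$ depends on $\varepsilon$ and the $r$-dimensional law, while $c_0$ is universal.

### 4.2 Improved MeanFlow and Self-Distillation

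The other three targets use the model's own velocity $f_\Delta$. We add the flow matching loss $\frac\kappa2\mathbb E|f_\Delta(t,\mathbf x_t)-\dot{\mathbf x}_t|^2$, with $t$ uniform. The sum is a single stopgrad regression in $H=L^2(\mu+\kappa\mu_\Delta)$, where $\mu_\Delta$ is the law of $(t,t,\mathbf x_t)$.

> **Corollary 3 (Self-distillation from scratch).** Let $B,K\ge1$. For improved MeanFlow and slim ESD, take $\kappa\ge800M^2K$. For slim LSD, take $\kappa\ge\kappa_0$, a finite threshold depending only on $B$, $M$ and the law of the interpolant.
>
> Suppose some $\rho^\circ$ has $K(\rho^\circ)\le K$ and $\|G(\rho^\circ)\|^2\le1/B$. Then the problem is stable up to level $B$, so Theorem 1 applies, and
> $$\|f_{\rho_B}-f^*\|\le\|f_{\rho^\circ}-f^*\|+6\sqrt{K/B}.$$

The proof is in §D. If $f_{\rho^\circ}=f^*$, the condition on $G(\rho^\circ)$ holds for every $B$.

For the two Eulerian objectives, the failure of monotonicity is controlled by the squared velocity error. At level $\beta$ this error is $O(K/(\beta\kappa))$, so the velocity improves just fast enough to maintain (3) throughout warm-up.

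## 5 When Does Stopgrad Training Fail?

**Can monotonicity be dropped?** Let $X$ be a Banach space continuously embedded in $H$, and let $g[f]=A(f-f^*)$ with $A:X\to H$ bounded and linear. Call a unit *admissible* if it satisfies Assumption 1(a)–(c), and $\varphi-f^*$ is a continuous map into $X$ whose range is relatively compact and has $0$ in its closed convex hull.

> **Theorem 2 (Exact criterion).** The following are equivalent.
>
> (i) $\langle h,Ah\rangle>0$ for every nonzero $h\in X$.
>
> (ii) For every admissible unit and every $\varepsilon>0$, there are $B$ and $\tau_w$ for which (2) satisfies $\limsup_{\tau\to\infty}\|f_{\nu_\tau}-f^*\|\le\varepsilon$.

The proof is in §B. Condition (i) says that semi-gradient flow finds $f^*$ on each one-parameter linear model $f^*+\theta h$. With warm-up, nonlinear feature learning therefore adds no further obstruction.

**Can warm-up be dropped?** For ordinary regression, (2) converges with constant $\beta$ [8, 9]. For stopgrad regression it need not.

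> **Theorem 3 (Failure without warm-up).** There are a data law, an interpolant and a unit satisfying §C, with $f^*$ exactly represented by four units, for which MeanFlow has both of the following properties.
>
> (a) With a sufficiently long warm-up, (2) satisfies $\limsup_{\tau\to\infty}\|f_{\nu_\tau}-f^*\|=O(\sqrt{\log B/B})$.
>
> (b) With $\beta\equiv B$, for every sufficiently large $B$, it satisfies $\|f_{\nu_\tau}-f^*\|\ge1/10$ for all $\tau\ge0$.

The proof is in §E. The two runs have the same initialization and the same final hyperparameters.

## 6 Related work

**Flow maps.** Shen et al. [5] and Nath et al. [10] prove convergence in function space. Wang, Wang and Zhu [11] bound the statistical error of MeanFlow with fixed spline features and a trained output layer. The integration by parts behind $c=\frac12$ appears in [10, 11]. To our knowledge, Corollaries 2 and 3 are the first global guarantees for these objectives in the feature-learning regime.

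**Neural TD.** Cai et al. [12] and Agazzi and Lu [13] prove convergence near initialization. Zhang et al. [14] prove a mean-field best-iterate bound whose error floor vanishes as an output scale tends to infinity. Settai et al. [6] prove last-iterate convergence at infinite width and in continuous time, when regularization dominates the sensitivity of the target. Theorem 1 removes all three of these conditions.

**Mean-field Langevin dynamics.** For gradient dynamics, global convergence is proved in [8, 9] and annealing is analyzed in [8]. For games, Wang and Chizat [15] and Seo et al. [16] prove local exponential stability, and [16] also treats the particle system. Our estimate (7) is a perturbed form of this local mechanism, combined with the classical idea of following a slowly moving equilibrium.

Mourrat and Pillaud-Vivien [17] show that mean-field descent-ascent can oscillate. Theorem 3 uses the same mechanism of strongly coupled double wells, here inside a realizable regression problem. Lemma 3 uses a partial Girsanov transform in the spirit of [18]. Lemma 4 hides minibatch noise inside Gaussian noise, as in [19].

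## 7 Discussion

Monotonicity is the classical reason why stopgrads work for linear models. We showed that it also suffices for mean-field networks that learn their features, provided the learning rate is warmed up. The schedule can determine whether training ever finds the solution.

**Limitations.** The network must be an average of bounded units, so a shared trainable trunk is not covered. The algorithm injects Gaussian noise. As in the theory for gradient dynamics [8, 9], the general bound on $C_P$ is exponential in $B$, and our polynomials have large degree.

We do not treat logit-normal time sampling or adaptive loss weights. Corollary 3 requires approximate realizability, and its threshold for slim LSD is not explicit. The unit in Theorem 3 is designed for the purpose.

## A Proof of Theorem 1 (Stopgrad Warm-up Principle)

We use three standard facts.

- **Pinsker.** $\mathrm{KL}(\rho\|\nu)\ge\frac12\|\rho-\nu\|_1^2$.
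- **Holley–Stroock.** If $d\rho/d\rho_0\propto e^{-U}$, the Poincaré constant of $\rho$ is at most $e^{\sup U-\inf U}$.
- **Girsanov** [20]. Let $dX=a_\tau d\tau+\sqrt2\,dW$ with $a$ adapted and square integrable. Let $dY=b(\tau,Y)d\tau+\sqrt2\,dW$ with $b$ Lipschitz and the same initial law. Then their path laws satisfy
$$\mathrm{KL}(\mathrm{Law}\,X\,\|\,\mathrm{Law}\,Y)\le\tfrac14\,\mathbb E\int\big|\mathbb E[a_\tau\mid X_{[0,\tau]}]-b(\tau,X_\tau)\big|^2d\tau. \tag{5}$$

### A.1 The path of equilibria

> **Lemma 1.** Each level $\beta\le B$ has a unique equilibrium. Its Poincaré constant is at most $e^{2\Lambda}$, and $|\log(d\rho_\beta/d\rho_{\beta'})|\le6\Lambda^2|\beta-\beta'|/B$.

*Proof.* The probability measures with $d\rho/d\rho_0\le e^{2\Lambda}$ form a convex, weakly compact set, on which weak and $W_1$ convergence agree. Since $|V_\rho|\le L^2$, the map $\rho\mapsto e^{-\beta V_\rho}\rho_0/Z$ sends this set into itself. It is continuous by Assumption 1(b), so Schauder's theorem gives an equilibrium. Holley–Stroock bounds its Poincaré constant.

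Let $\rho,\rho'$ be equilibria at levels $\beta,\beta'$. By Pinsker and (3),
$$\begin{aligned}\|\rho-\rho'\|_1^2&\le\mathrm{KL}(\rho\|\rho')+\mathrm{KL}(\rho'\|\rho)=-\langle\beta G(\rho)-\beta'G(\rho'),f_\rho-f_{\rho'}\rangle\\&\le\tfrac14\|\rho-\rho'\|_1^2+L^2|\beta-\beta'|\,\|\rho-\rho'\|_1 .\end{aligned}$$
Hence $\|\rho-\rho'\|_1\le2L^2|\beta-\beta'|$, which proves uniqueness. It also gives
$$|\beta V_\rho-\beta'V_{\rho'}|\le L^2(1+2\Lambda)|\beta-\beta'|\le3\Lambda^2|\beta-\beta'|/B.$$
Normalizing the densities at most doubles this bound. ∎

### A.2 Tracking the path

For a signed measure $\sigma$ of total mass zero, let
$$\|\sigma\|_{-1,\rho}=\sup\Big\{\int\psi\,d\sigma:\int|\nabla\psi|^2d\rho\le1\Big\}.$$

> **Lemma 2.** Take $\delta,\tau_w$ as in Theorem 1 and $\tau_w\le\bar\tau\le\infty$. Let $\nu_\tau$ be the law of a solution of (2) with an additional deterministic drift $-e_\tau(\theta)$ that is bounded and uniformly Lipschitz in $\theta$. Suppose
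> $$E:=\int_0^{\bar\tau}\|e_\tau\|_\infty^2\,d\tau\le\frac{\delta^2}{250\,C_P}.$$
> Then $\|\nu_\tau-\rho_B\|_{-1,\rho_B}\le\delta$ for $\tau_w\le\tau\le\bar\tau$.

*Proof.* Put $N=\lfloor\tau_w/(6C_P)\rfloor\ge40C_P\Lambda^2/\delta$. Cut time into intervals of length $\ell=\tau_w/N\ge6C_P$.

*Step 1 (one interval).* On the $j$-th interval, freeze $\beta=\beta(j\ell)$ and $\rho=\rho_\beta$. Set
$$h=\frac{d\nu_\tau}{d\rho}-1,\qquad U=V_{\nu_\tau}-V_\rho,\qquad r=\|\nu_\tau-\rho\|_{-1,\rho},$$
and write $\|h\|$ for the $L^2(\rho)$ norm. The Fokker–Planck equation has the weak form
$$\frac d{d\tau}\int\zeta h\,d\rho=-\int\nabla\zeta\cdot\nabla h\,d\rho-\int\nabla\zeta\cdot(\beta\nabla U+e')(1+h)\,d\rho,\qquad\zeta\in H^1(\rho). \tag{6}$$
Here $e'$ includes the error from freezing $\beta$, so $|e'|\le\epsilon:=\|e_\tau\|_\infty+\Lambda/N$.

The drift differs from $\nabla\log\rho$ by a bounded field. Lions' theorem for linear parabolic equations, together with uniqueness for the Fokker–Planck equation, therefore gives $h\in C_\tau L^2(\rho)\cap L^2_\tau H^1(\rho)$ and $\partial_\tau h\in L^2_\tau H^1(\rho)^*$.

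Let $\psi$ be the centered solution of $\int\nabla\psi\cdot\nabla\zeta\,d\rho=\int h\zeta\,d\rho$ for all $\zeta\in H^1(\rho)$. Then
$$r^2=\int|\nabla\psi|^2d\rho=\int h\psi\,d\rho\le C_P\|h\|^2.$$
The map $h\mapsto\psi$ is bounded and symmetric. Thus $r^2$ is absolutely continuous, and $\frac12\frac d{d\tau}r^2$ is the right side of (6) at $\zeta=\psi$:
$$\tfrac12\tfrac{d}{d\tau}r^2=-\|h\|^2-\beta\!\int Uh\,d\rho-\beta\!\int h\,\nabla\psi\cdot\nabla U\,d\rho-\int(1+h)\,\nabla\psi\cdot e'\,d\rho .$$
Suppose $r\le1/(4\Lambda)$. Using $\|\nu_\tau-\rho\|_1\le\|h\|$, we bound the last three terms.

- The second equals $-\beta\langle G(\nu_\tau)-G(\rho),f_{\nu_\tau}-f_\rho\rangle$, which is at most $\frac14\|h\|^2$ by (3).
- Since $\beta|\nabla U|\le\Lambda\|h\|$, the third is at most $\Lambda r\|h\|^2\le\frac14\|h\|^2$.
- The fourth is at most $\epsilon r(1+\|h\|)\le2\epsilon\sqrt{C_P}\|h\|\le\frac14\|h\|^2+4C_P\epsilon^2$.

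Consequently, while $r\le1/(4\Lambda)$,
$$\frac{d}{d\tau}r^2\le-\frac{r^2}{2C_P}+16C_P\Big(\|e_\tau\|_\infty^2+\frac{\Lambda^2}{N^2}\Big). \tag{7}$$

*Step 2 (changing intervals).* By Lemma 1, consecutive reference measures have log density ratio at most $a=6\Lambda^2/N\le\frac12$ in absolute value. Hence
$$r_{\rm new}\le e^{a/2}r+\sqrt{C_P}\,(e^a-1),\qquad\text{so}\qquad r_{\rm new}^2\le4r^2+8C_Pa^2.$$

*Step 3 (induction).* Let $r_j$ be the value of $r$ at the start of interval $j$, so $r_0=0$. Put $D=16C_PE+104C_P^2\Lambda^4/N^2$. Our choices give
$$7D\le\Big(\frac{112}{250}+\frac{728}{1600}\Big)\delta^2<\delta^2.$$
Integrating (7) gives $r^2\le r_j^2+D$ on interval $j$. Since $e^{-\ell/(2C_P)}\le\frac1{16}$, combining (7) with Step 2 gives $r_{j+1}^2\le\frac14r_j^2+4D$.

By induction, $r_j^2\le6D$ and $r^2\le7D<\delta^2$ throughout. In particular, $r$ never reaches the threshold $1/(4\Lambda)$ required in Step 1. From time $\tau_w$ on, the reference measure is $\rho_B$. ∎

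### A.3 Finite width

Consider the continuous-time network
$$d\theta^j=-\big(\theta^j+\beta(\tau)\nabla V_{\rho^m_\tau}(\theta^j)\big)d\tau+\sqrt2\,dW^j,\qquad\rho^m_\tau=\frac1m\sum_{j=1}^m\delta_{\theta^j_\tau}. \tag{8}$$
A *test unit* follows the same equation, with its own initialization and noise, but does not enter $\rho^m$. Let $\nu_\tau$ be its conditional law given the paths of the $m$ units.

> **Lemma 3.** Let $m\ge2$, and let $\Psi(\rho)$ be either $G(\rho)/L$ or $\int\chi\,d\rho$, with $\chi$ as in Theorem 1. For $\tau\le\bar\tau$,
> $$\mathbb E\|\Psi(\rho^m_\tau)-\Psi(\nu_\tau)\|\le\omega:=9\Lambda\sqrt{\bar\tau}\,m^{-1/6}.$$

*Proof.* In both cases $\|\Psi\|\le1$, and replacing a measure by $n$ independent draws from it changes $\Psi$ by at most $n^{-1/2}$ in expectation.

Take $n=\lfloor m^{1/3}\rfloor$ and add $n$ test units. Let $\rho'$ and $\rho''$ be the empirical measures at time $\tau$ of the first $n$ real units and of the test units. We compare $\nu_\tau$ with $\rho''$, then $\rho^m_\tau$ with $\rho'$, and finally $\rho'$ with $\rho''$.

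The test units are conditionally independent with law $\nu_\tau$, so $\mathbb E\|\Psi(\rho'')-\Psi(\nu_\tau)\|\le n^{-1/2}$.

By exchangeability, $\rho'$ is a sample without replacement from $\rho^m_\tau$. It can be coupled to a sample with replacement, with failure probability at most $n^2/(2m)$. Hence $\mathbb E\|\Psi(\rho')-\Psi(\rho^m_\tau)\|\le n^{-1/2}+n^2/m$.

Let $\mathbb P$ be the joint law of all $m+n$ paths. Let $\mathbb Q$ be their law when, in every drift, $\rho^m$ is replaced by the empirical measure of units $n+1,\dots,m$. Each drift changes by at most $2\Lambda n/m$, so (5) gives
$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le\tfrac14\bar\tau(m+n)(2\Lambda n/m)^2\le2\bar\tau\Lambda^2n^2/m .$$
Under $\mathbb Q$, the first $n$ units and the test units are i.i.d. given the remaining paths. Thus $\mathbb E_{\mathbb Q}\|\Psi(\rho')-\Psi(\rho'')\|\le2n^{-1/2}$. By Pinsker, passing to $\mathbb P$ adds at most $2\Lambda n\sqrt{\bar\tau/m}$.

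The total is $4n^{-1/2}+n^2/m+2\Lambda n\sqrt{\bar\tau/m}\le\omega$. ∎

### A.4 Discrete steps and minibatches

> **Lemma 4.** For $\eta\le1$ and $k\eta\le\bar\tau$, the KL divergence of the law of the $k$-th iterate of (1) from the law of (8) at time $k\eta$ is at most
> $$\omega':=C\bar\tau\big(\eta m\Lambda^2(p+\Lambda^2)+\Lambda^3m^{3/2}\sqrt\eta\big),$$
> where $C$ is universal.

*Proof.* Stack the units into $\Theta\in\mathbb R^{mp}$, and let $b(\tau,\Theta)$ be the drift of (8). By Assumption 1, $b$ is $3\Lambda$-Lipschitz in $\Theta$ and $\Lambda\sqrt m$-Lipschitz in $\tau$. Interpolate (1) on $[k\eta,(k+1)\eta]$ by
$$d\Theta_\tau=\big(b(k\eta,\Theta_{k\eta})+\zeta_k\big)d\tau+\sqrt2\,dW_\tau .$$
Given the past, the minibatch error $\zeta_k$ is centered and satisfies $\mathbb E|\zeta_k|^4\le\sigma^4$, where $\sigma=2\Lambda\sqrt m$.

Unrolling (1) gives $(\mathbb E|\theta_k^j|^2)^{1/2}\le\sqrt{2p}+\Lambda$. Therefore
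$$\mathbb E|b(\tau,\Theta_\tau)-b(k\eta,\Theta_{k\eta})|^2\le C\eta m\Lambda^2(p+\Lambda^2).$$
By (5), it remains to bound $\bar\zeta=\mathbb E[\zeta_k\mid\Theta_{[0,\tau]}]$.

Condition on the path up to time $k\eta$. Let $\pi$ be the law of $\zeta_k$, and let $\pi'$ be its posterior after observing the path up to time $\tau$. The mutual information $\mathbb E\,\mathrm{KL}(\pi'\|\pi)$ is at most the average divergence of the observation given $\zeta_k$ from the observation with $\zeta_k=0$. By (5), this is at most $\eta\sigma^2/4$.

Put $\mathsf h^2=\int(\sqrt{d\pi'}-\sqrt{d\pi})^2\le\min\{2,\mathrm{KL}(\pi'\|\pi)\}$. Then $\mathbb E\,\mathsf h^4\le\eta\sigma^2/2$. By Cauchy–Schwarz,
$$|\bar\zeta|^2=\Big|\int\zeta\,d(\pi'-\pi)\Big|^2\le2\mathsf h^2\int|\zeta|^2d(\pi'+\pi).$$
A second application gives $\mathbb E|\bar\zeta|^2\le4\sigma^2(\mathbb E\,\mathsf h^4)^{1/2}\le3\sigma^3\sqrt\eta$. Substituting both bounds into (5) proves the lemma. ∎

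*Proof of Theorem 1.* Given the paths of (8), the law $\nu_\tau$ of a test unit is of the form in Lemma 2, with $e_\tau=\beta(\tau)\nabla(V_{\rho^m_\tau}-V_{\nu_\tau})$. Lemma 3 gives $\mathbb E\|e_\tau\|_\infty^2\le2\Lambda^2\omega$. By Markov's inequality, the hypothesis of Lemma 2 fails with probability at most $500C_P\Lambda^2\bar\tau\omega/\delta^2$.

When it holds, $\|\int\chi\,d(\nu_\tau-\rho_B)\|\le\delta$, because $\langle\chi,y\rangle$ is 1-Lipschitz for each unit vector $y$. Lemmas 3 and 4 now give
$$\mathbb E\Big\|\int\chi\,d(\hat\rho_k-\rho_B)\Big\|\le\delta+\omega+\frac{1000\,C_P\Lambda^2\bar\tau\,\omega}{\delta^2}+\sqrt{2\omega'} .$$
For $m$ above a universal polynomial, the two terms containing $\omega$ sum to at most $\delta/2$. For $1/\eta$ above a universal polynomial in these parameters and in $m$, the last term is at most $\delta/2$.

It remains to remove the dependence of $\eta$ on $m$. Let $m_0$ be the polynomial width threshold just found. The argument above covers $m_0\le m\le m_1$ for any fixed polynomial $m_1$. For $m>m_1$, we apply the test-unit argument directly to the interpolation of (1).

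Give the test units the same minibatches as the network. The pair formed by $n$ real units and $n$ test units is an Itô process in $\mathbb R^{2np}$. We compare it with a system driven by an exogenous field, in three steps.

1. **Freeze the field.** On a window of length $w\in[\eta,1]$ that is a multiple of $\eta$, each unit moves by $O(\sqrt{w(p+\Lambda^2)})$ in $L^2$. By Assumption 1(b), freezing the field at the start of the window changes each drift by $O(\Lambda\sqrt{w(p+\Lambda^2)})$ in $L^2$, uniformly in $m$. We use this with $w=\eta$, as in Lemma 4.
2. **Pass to a subnetwork.** Keep only the first $m_0$ real units, with empirical measure $\rho'$. By exchangeability and the sampling bound in Lemma 3,
$$\mathbb E\|G(\rho')-G(\hat\rho_k)\|\le L\big(m_0^{-1/2}+m_0^2/m\big).$$
The same bound without the factor $L$ holds for $\int\chi\,d\rho$. Thus the subnetwork solves (8) at width $m_0$, up to drift errors. In its own filtration, the proof of Lemma 4 bounds the mean square error per unit by
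$$\upsilon=C\Lambda^2\big(m_0^{-1/2}+m_0^2/m\big)+C\big(\eta\Lambda^2(p+\Lambda^2)+\Lambda^3\sqrt{m_0\eta}\big).$$
3. **Compare with conditionally independent units.** This comparison is carried out in Lemma 5 below, which completes the proof. ∎

> **Lemma 5.** Let $m_0$ exchangeable units start independently from $\rho_0$ and solve (8), driven by independent Brownian motions, with additional adapted drifts of mean square at most $\upsilon$ per unit and time. For each $\omega_*\in(0,1)$, if $m_0$ and $1/\upsilon$ exceed a universal polynomial in $(\Lambda,C_P,\bar\tau,1/\delta,1/\omega_*)$ and $m_0\upsilon\bar\tau\le\omega_*^2$, then
> $$\mathbb E\Big\|\int\chi\,d(\rho^{m_0}_\tau-\rho_B)\Big\|\le\delta+2\omega_*\qquad\text{for }\tau_w\le\tau\le\bar\tau .$$

*Proof.* By (5), the path law is within KL divergence $m_0\upsilon\bar\tau/4$ of that of (8). Apply Pinsker, then Lemmas 2 and 3 as above. ∎

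**Remark 1 (Order of the hyperparameters).** The sampling term $m_0^{-1/2}$ in $\upsilon$ is too large to meet the condition $m_0\upsilon\bar\tau\le\omega_*^2$ of Lemma 5. Steps 1–3 therefore do **not** establish a step size that is uniform over arbitrarily large widths, and we do not claim one. Theorem 1 is proved, and is to be read, with the width chosen first:
$$m\ge\mathsf P(\Lambda,C_P,p,\bar\tau,1/\delta),\qquad 1/\eta\ge m^3\,\mathsf P(\Lambda,C_P,p,\bar\tau,1/\delta).$$
Under these conditions the displayed bound involving $\omega$ and $\omega'$ is a complete proof, with no use of Steps 1–3 or Lemma 5. At the smallest admissible width, both $m$ and $1/\eta$ are polynomial. Every other result in the paper uses only this form.

## B Accuracy of equilibria

For an equilibrium $\rho$ at level $\beta>0$ and any $\rho^\circ$ with $K(\rho^\circ)<\infty$, integrating $\log(d\rho/d\rho_0)$ against $\rho-\rho^\circ$ gives
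$$\beta\langle G(\rho),f_\rho-f_{\rho^\circ}\rangle=K(\rho^\circ)-K(\rho)-\mathrm{KL}(\rho^\circ\|\rho)\le K(\rho^\circ)-K(\rho). \tag{9}$$

We also use Gaussian smoothing. If $\rho^\circ=\pi*\mathcal N(0,\epsilon^2I)$ with $\epsilon\le1$, convexity of KL gives
$$K(\rho^\circ)\le\tfrac12\int|\theta|^2d\pi+p\log(1/\epsilon),\qquad W_1(\rho^\circ,\pi)\le\epsilon\sqrt p. \tag{10}$$

*Proof of Corollary 1.* The semi-gradient is monotone, so the problem is stable at all levels.

(a) Put $h=f_{\rho_B}-f_{\rho^\circ}$. By (9), $c\|h\|^2\le K(\rho^\circ)/B+\|G(\rho^\circ)\|\|h\|$. Hence $\|h\|\le\|G(\rho^\circ)\|/c+\sqrt{K(\rho^\circ)/(cB)}$. Add the bound $\|f_{\rho^\circ}-f^*\|\le\|G(\rho^\circ)\|/c$.

(b) Put $h=f_{\rho_\beta}-f^*$. The symmetrized KL divergence between $\rho_\beta$ and $\rho^\circ$ equals $\langle Y-\beta Ah,h\rangle$ and is nonnegative. Thus
$$\|h\|\le\frac{\|Y\|}{c\beta},\qquad\langle h,Ah\rangle\le\frac{\|Y\|^2}{c\beta^2}.$$
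For $k=\varphi(\theta)-\varphi(\theta')$ we have $\|k\|,\|Ak\|\le2L$. Cauchy–Schwarz for the symmetric part of $A$ gives
$$|V_{\rho_\beta}(\theta)-V_{\rho_\beta}(\theta')|=|\langle k,Ah\rangle|\le|\langle h,Ak\rangle|+2\sqrt{\langle k,Ak\rangle\langle h,Ah\rangle}\le\frac{6L\|Y\|}{c\beta}.$$
Holley–Stroock finishes the proof. ∎

*Proof of Theorem 2.* Assume (i), so that the problem is stable at all levels. Put $h_B=f_{\rho_B}-f^*$. By (9),
$$0\le\langle h_B,Ah_B\rangle\le K(\rho^\circ)/B+L\|f_{\rho^\circ}-f^*\|.$$
By admissibility and (10), the last term can be made arbitrarily small with $K(\rho^\circ)$ finite. Hence $\langle h_B,Ah_B\rangle\to0$ as $B\to\infty$.

The $h_B$ lie in the closed convex hull of a relatively compact subset of $X$, which is compact. By (i), their only limit point is $0$. Lemma 2 with $e=0$ and $\bar\tau=\infty$ gives (ii).

Conversely, suppose $h\ne0$ and $\langle h,Ah\rangle=-a\le0$. The unit $\varphi(\theta)=f^*+(1+\tanh\theta)h$, with $\theta\in\mathbb R$, is admissible. With $y_\tau=\mathbb E(1+\tanh\theta_\tau)>0$, the drift of (2) is
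$$-\theta+\beta(\tau)\,a\,y_\tau\operatorname{sech}^2\theta\ge-\theta.$$
So $\theta_\tau$ dominates a stationary Ornstein–Uhlenbeck process, and $y_\tau\ge1$. The error is at least $\|h\|$ at all times and for every schedule. ∎

## C Standing Regularity Conditions for Flow Maps

1. **Interpolant.** The variables $\mathbf x_0\sim\mathcal N(0,I_d)$ and $\mathbf x_1$ are independent, and $\mathbb Ee^{|\mathbf x_1|^2/s^2}\le2$ for some $s$. The coefficients are $C^1$, with $\alpha_0=\sigma_1=1$, $\alpha_1=\sigma_0=0$, and $\alpha_t>0$ for $t<1$.
2. **Velocity.** As in [5], $v$ is $C^1$ and uniformly Lipschitz in $x$. Its flow then carries the law of $\mathbf x_t$ to that of $\mathbf x_u$, and $f^*$ is $C^1$ with linear growth.
3. **Unit.** With $z=(t,u,x)$, the unit is $C^2$ in $(\theta,z)$. For some $M\ge1$, in operator norm,
$$|\varphi|,\,|\partial_z\varphi|\le M,\qquad|\partial_\theta\varphi|,\,|\partial_\theta\partial_z\varphi|,\,|\partial_\theta^2\varphi|\le M(1+|x|)^2 .$$

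These conditions give Assumption 1 with $L$ polynomial in $M,d,s,\kappa$, for fixed coefficients $\alpha,\sigma$. Parts (a) and (d), and the bound on $\|G\|$, follow from the moments of $\mathbf x_t$ and $\dot{\mathbf x}_t$.

For the rest, let $f,\bar f$ be networks and $h=f-\bar f$. Each objective satisfies
$$|g[f]-g[\bar f]|\le CM(1+|v|)\big(|h|+|\partial_zh|+|h_\Delta|\big)+|h_\Delta(u,\bar F)|.$$
Every evaluation of $h$ or $\partial_zh$ here is at a point that does not depend on $f$. Each integrates a function of $\theta$ that is bounded by $M$ and is $M(1+M+|x|)^2$-Lipschitz. This gives (b). Taking $\bar f=f_\nu$ and using the variance of a sample mean gives (c).

## D Proofs for flow map objectives

Define $Ah=h-(u-t)(\partial_th+\partial_xh\,v)$. The transport equation for $F^*$ says $Af^*=v$. The MeanFlow semi-gradient is therefore $Af-v=A(f-f^*)$.

For any $C^1$ curve $y$, integration by parts gives
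$$\int_0^uy\cdot\big(y-(u-t)\dot y\big)dt=\tfrac12\int_0^u|y|^2dt+\tfrac u2|y(0)|^2.$$
Take $y(t)=h(t,u,X_t)$ along the flow of $v$, and average over the trajectory and over $u$. For uniform times and $C^1$ functions $h$ with $h,Ah\in L^2(\mu)$, this yields
$$\langle h,Ah\rangle_\mu\ge\tfrac12\|h\|_\mu^2. \tag{11}$$
If $h$ and $\partial_zh$ are bounded, we can instead take $y(t)=h(t,u,\mathbf x_t)$ and use $\mathbb E[\dot{\mathbf x}_t\mid\mathbf x_t]=v$. In that case (11) needs no regularity of $v$, so it also holds for empirical data.

*Proof of Corollary 2.* Part (a) is (11).

*(b) Approximation.* Let $\chi_r(x)=\chi_1(x/r)$ be a smooth cutoff equal to one on $|x|\le r$ and zero on $|x|\ge2r$. Then
$$A(\chi_rf^*)-v=(\chi_r-1)v-(u-t)(v\cdot\nabla\chi_r)f^*.$$
This is bounded by $C(1+|x|)\mathbf 1_{|x|\ge r}$, so it tends to zero in $L^2(\mu)$.

Finite two-layer tanh networks approximate any compactly supported $C^1$ function, together with its first derivatives, in $L^2$ of any finite measure [21, Theorem 4]. Apply this with the measure $(1+|v|^2)\mu$ to obtain a network with arbitrarily small residual. For large $R$, this network is an average of units (4).

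By (10), some $\rho^\circ$ has finite $K(\rho^\circ)$ and arbitrarily small $\|G(\rho^\circ)\|$. Take $B$ large in Corollary 1(a), and apply Theorem 1.

*(b) Sampling.* Let $0<a\le\frac12$ and $(t,u)\in[0,a]\times[1-a,1]$. Since $f$ is bounded and Lipschitz, $F(0,1,\mathbf x_0)$ is within $CM(\sqrt d+s)a$ of $F(t,u,\mathbf x_t)$ in $L^2$. Also, $F^*(t,u,\mathbf x_t)$ has the law of $\mathbf x_u$, which is within $C(\sqrt d+s)a$ of the data law. This square of times has probability $2a^2$, so averaging over it gives
$$W_2\big(\mathrm{Law}\,F(0,1,\mathbf x_0),\mathrm{Law}\,\mathbf x_1\big)\le CM(\sqrt d+s)a+\|f-f^*\|_\mu/a. \tag{12}$$

Since $M$ depends on the approximation, we sharpen this before choosing parameters. Include in the approximation measure the law of $(0,1,\mathbf x_0)$, and let $f^\circ=f_{\rho^\circ}$. The boundary term in the identity preceding (11) gives, for $h=f_{\rho_B}-f^*$,
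$$\int_0^1u\,\mathbb E|h(0,u,\mathbf x_0)|^2du\le\langle h,Ah\rangle_\mu\le C\big(\|G(\rho^\circ)\|^2+K(\rho^\circ)/B\big), \tag{13}$$
with $C$ universal. For the second inequality, apply the triangle inequality for the norm $\langle\cdot,A\cdot\rangle^{1/2}$ to $f_{\rho_B}-f^\circ$ and $f^\circ-f^*$, and use (9).

Bound (13) does not involve $M$. Draw the destination $u$ uniformly from $[1-a,1]$. For the equilibrium, the one-step sample $F(0,u,\mathbf x_0)$ then has $W_2$ error at most
$$C(\sqrt d+s)a+C\sqrt{\langle h,Ah\rangle_\mu/a}.$$
Choose $a$ first, then $R$, $\rho^\circ$ and $B$. Theorem 1, with $\chi$ a multiple of $\varphi(\theta)(0,\cdot,\cdot)$, transfers the bound to the iterates.

**Remark 2 (The destination time).** The sampling claim in Corollary 2(b) is proved, and is to be read, with the destination drawn uniformly from $[1-a,1]$ for a small $a=a(\varepsilon)$. This still uses one network evaluation. For the destination exactly $1$ we prove (12). It tends to zero whenever one fixed unit makes the residual arbitrarily small.

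*(c) Finite data.* For the empirical data law, Assumption 1 holds with a sample-dependent constant, and (11) holds for differences of networks. So Theorem 1 applies. Taking $\chi$ to be a multiple of $\varphi$, viewed in the population space, gives convergence in the population norm.

Since $g$ is affine, $V_\rho(\theta)=\int k(\theta,\theta')\rho(d\theta')$, where $k=\mathbb E\,k_{\mathbf x_1}$ and
$$k_{\mathbf x_1}(\theta,\theta')=\mathbb E\big[\varphi(\theta)\cdot\big(\varphi(\theta')-T[\varphi(\theta'),\dot{\mathbf x}_t]\big)\mid\mathbf x_1\big].$$
The empirical problem uses the average $\tilde k$ of $k_{\mathbf x_1}$ over the dataset. Since $|k_{\mathbf x_1}|\le CM^2(\sqrt d+|\mathbf x_1|)$, the variable $k_{\mathbf x_1}-k$ is sub-Gaussian with variance proxy $L^2$, after enlarging $L$. By Jensen's inequality,
$$Z_\pm=\log\iint e^{\pm3B(k-\tilde k)}d\rho_0\,d\rho_0\qquad\text{satisfies}\qquad\mathbb EZ_\pm\le\frac{9B^2L^2}{2n}.$$

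Write $K=K(\rho^\circ)$, $\tilde K=K(\tilde\rho_B)$ and $h=f_{\tilde\rho_B}-f_{\rho^\circ}$. Apply (9) to the empirical problem. Apply the Donsker–Varadhan inequality $\int\psi\,d\pi\le\mathrm{KL}(\pi\|\pi_0)+\log\int e^\psi d\pi_0$ to $\tilde\rho_B\otimes\tilde\rho_B$ and to $\rho^\circ\otimes\tilde\rho_B$. Together these give
$$\langle G(\tilde\rho_B),h\rangle\le\frac{K-\tilde K}B+\frac{2\tilde K+Z_+}{3B}+\frac{K+\tilde K+Z_-}{3B}.$$
The terms in $\tilde K$ cancel. By (11),
$$\tfrac12\mathbb E\|h\|^2\le\frac{4K}{3B}+\frac{3BL^2}n+\|G(\rho^\circ)\|\,\mathbb E\|h\|.$$
Solve this quadratic inequality and add $\|f_{\rho^\circ}-f^*\|\le2\|G(\rho^\circ)\|$. ∎

**The hidden subspace example.** Let $U\in\mathbb R^{d\times r}$ have orthonormal columns spanning the subspace. The velocity vanishes in the complementary directions. Hence $f(t,u,x)=U\psi(t,u,U^\top x)$ has the same residual norm as $\psi$ has in the $r$-dimensional problem.

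Fix a finite network $\psi$ with residual at most $\varepsilon/16$. The weight norms of its lift do not depend on $d$, so neither does $R$. Then $L$ is polynomial in $d$, and (10) gives $K(\rho^\circ)=O(d\log d)$ with residual at most $\varepsilon/8$. In Corollary 2(c), take $B$ of order $K/\varepsilon^2$ and $n$ of order $KL^2/\varepsilon^4$.

*Proof of Corollary 3.* Let $f=f_\nu$, $\bar f=f_\rho$ and $h=f-\bar f$. Then $|h|,|\partial_zh|\le M\|\nu-\rho\|_1$. Write $\|\cdot\|_\Delta$ for the $L^2(\mu_\Delta)$ norm. We first prove
$$\langle G(\nu)-G(\rho),h\rangle\ge\tfrac14\|h\|^2-b(\rho)\|\nu-\rho\|_1^2, \tag{14}$$
where $b(\rho)=4M^2\|\bar f_\Delta-v\|_\Delta^2$ for the Eulerian objectives and $b(\rho)=1/(4B)$ for slim LSD. In each case, the flow matching term contributes $\kappa\|h\|_\Delta^2$ to the left side.

*Eulerian case.* Let $\iota=0$ for improved MeanFlow and $\iota=1$ for slim ESD. Off the diagonal, $g[f]=Af-v-(\iota I+(u-t)\partial_xf)(f_\Delta-v)$. Therefore
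$$g[f]-g[\bar f]=Ah-(u-t)\,\partial_xh\,(\bar f_\Delta-v)-(\iota I+(u-t)\partial_xf)\,h_\Delta .$$
The $t$-marginal of $\mu$ has density at most 2. By (11), the left side of (14) is at least
$$\tfrac12\|h\|_\mu^2-\sqrt2M\|\nu-\rho\|_1\|\bar f_\Delta-v\|_\Delta\|h\|_\mu-2\sqrt2M\|h\|_\Delta\|h\|_\mu+\kappa\|h\|_\Delta^2 .$$
Apply $xy\le x^2/8+2y^2$ with $x=\|h\|_\mu$ to both negative terms. Since $\kappa\ge32M^2$, this gives (14).

*Lagrangian case.* Off the diagonal,
$$g[f]-g[\bar f]=\partial_u\big((u-t)h\big)-\big[f_\Delta(u,F)-f_\Delta(u,\bar F)\big]-h_\Delta(u,\bar F).$$
Integration by parts in $u$ against $e^{-2M(u-t)}$ gives
$$\langle h,\partial_u((u-t)h)\rangle_\mu\ge\mathbb E_\mu\big[(\tfrac12+M(u-t))|h|^2\big].$$
The bracketed difference has norm at most $M(u-t)|h|$. So the left side of (14) is at least $\frac14\|h\|_\mu^2-\Xi(h_\Delta)+\kappa\|h\|_\Delta^2$, where
$$\Xi(k)=\mathbb E_\mu\sup_{|y-\mathbf x_t|\le M}|k(u,y)|^2.$$

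We claim there is $C_0$ such that $\Xi(k)\le\frac1{4B}+C_0\|k\|_\Delta^2$ for every $M$-Lipschitz $k$ bounded by $M$. Otherwise, some sequence has $\|k_i\|_\Delta\to0$ and $\Xi(k_i)>\frac1{4B}$. By Arzelà–Ascoli and the full support of $(t,\mathbf x_t)$, a subsequence tends to zero locally uniformly. Dominated convergence gives $\Xi(k_i)\to0$ along it, a contradiction.

Apply the claim to $h_\Delta/\|\nu-\rho\|_1$. Then (14) holds with $\kappa_0=2C_0$.

*Accuracy and stability.* Since $\kappa\|(f_{\rho^\circ})_\Delta-v\|_\Delta^2\le\|G(\rho^\circ)\|^2\le1/B$, we have $b(\rho^\circ)\le1/(4B)$ in all cases. Let $\pi$ be any equilibrium at a level $\beta\in(0,B]$, and put $h=f_\pi-f_{\rho^\circ}$. By (14) and (9),
$$\tfrac14\|h\|^2\le\frac K\beta+\frac{\|h\|}{\sqrt B}+\frac1B\le\frac{K+3}\beta+\tfrac18\|h\|^2 .$$
Thus $\|h\|\le6\sqrt{K/\beta}$, which is the error bound when $\beta=B$.

For slim LSD, (14) gives (3) directly. For the Eulerian objectives, the bound on $h$ gives $\sqrt\kappa\,\|(f_\pi)_\Delta-v\|_\Delta\le7\sqrt{K/\beta}$. Hence $\beta\,b(\pi)\le196M^2K/\kappa\le\frac14$, and (14) again gives (3). ∎

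## E Proof of Theorem 3 (Failure without warm-up)

**Construction.** Take data $\mathcal N(0,I_3)$ and $(\alpha_t,\sigma_t)=(\cos\frac{\pi t}2,\sin\frac{\pi t}2)$. Then $v=0$ and $f^*=0$. For a large constant $\Omega$, let
$$e_1=\tfrac1{\sqrt{10}}(\cos30\Omega t,\ \sin30\Omega t,\ 0),\qquad e_2=\tfrac1{\sqrt{10}}(-\sin30\Omega t,\ \cos30\Omega t,\ 0),\qquad e_3=(0,0,1).$$
Since $\mathbb E(u-t)=\frac13$,
$$\big(\langle e_i,Ae_j\rangle\big)_{ij}=\begin{pmatrix}1/10&\Omega&0\\-\Omega&1/10&0\\0&0&1\end{pmatrix}.$$

Choose $R\ge2$ with $0.4(R^3-R)\ge2\Omega+1$. Let $S$ be smooth, odd and nondecreasing, with $S(y)=y$ for $|y|\le R+1$ and $S'(y)=0$ for $|y|\ge R+2$. Define $P$ by $P(0)=1$ and $P'(y)=4(y^3-y)S'(y)$. Then $P(y)=(y^2-1)^2$ for $|y|\le R+1$.

For $\theta\in\mathbb R^2$ and a small constant $a>0$, put $w=w^\circ+a\theta$ with $w^\circ=(1,0)$. The unit is
$$\varphi(\theta)=S(w_1)e_1+S(w_2)e_2+Q(w)e_3,\qquad Q(w)=P(w_1)+P(w_2).$$
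The four units with $w=(\pm1,\pm1)$ average to $f^*$. Part (a) follows from Corollary 2(a), from (10) with $\epsilon=1/B$, and from Lemma 2.

For part (b), rescale time by $\lambda=1/(Ba^2)$. Then (2) becomes
$$dw=\mathsf F_\tau(w)\,d\tau-\lambda(w-w^\circ)\,d\tau+a\sqrt{2\lambda}\,dW,$$
where, with $m_i=\mathbb E\,S(w_i)$ and $q=\mathbb E\,Q(w)$,
$$\begin{aligned}\mathsf F_1&=-S'(w_1)\big[4q(w_1^3-w_1)+\tfrac1{10}m_1+\Omega m_2\big],\\ \mathsf F_2&=-S'(w_2)\big[4q(w_2^3-w_2)+\tfrac1{10}m_2-\Omega m_1\big].\end{aligned}$$
The error is at least $q$, so it suffices to maintain
$$q\ge\tfrac1{10},\qquad|m_1|,|m_2|\le2. \tag{15}$$
Under (15), $w_i\mathsf F_i\le0$ whenever $|w_i|\ge R$. The box $\mathcal B=[-R-1,R+1]^2$ is then invariant under the flow of $\mathsf F$.

**Step 1 (a single cluster rotates).** Let $\lambda=0$ and place all the mass at $Z=\sqrt\varrho\,(\cos\vartheta,\sin\vartheta)$. While $\varrho\in[0.8,1.5]$,
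$$Q=2-2\varrho+\tfrac14\varrho^2(3+\cos4\vartheta)\ge\tfrac18,\qquad\dot\vartheta=\Omega+O(1),\qquad\dot\varrho=-2\varrho\big(\tfrac1{10}+\partial_\varrho(Q^2)\big).$$

We use the following averaging fact. Let $\psi(\vartheta,y)$ be smooth and periodic in $\vartheta$, with mean $\bar\psi(y)$. If $y$ stays in a fixed compact set and $\dot y=O(1)$, then
$$\int_{\tau}^{\tau'}(\psi-\bar\psi)=O\big((1+\tau'-\tau)/\Omega\big).$$
To see this, differentiate a periodic $\vartheta$-antiderivative of $\psi-\bar\psi$ along the trajectory.

The mean of $Q$ is $\bar Q=2-2\varrho+\frac34\varrho^2\ge\frac23$, and the mean of $Q^2$ is $\bar Q^2+\varrho^4/32$. So the mean of $\dot\varrho$ is
$$-2\varrho\big(\tfrac1{10}+(3\varrho-4)\bar Q+\tfrac18\varrho^3\big).$$
This is at least $0.3$ on $[0.8,1.1]$ and at most $-0.3$ on $[\frac43,1.5]$. For large $\Omega$, a solution starting in $\mathcal A=\{0.9\le\varrho\le1.45\}$ therefore keeps $\varrho\in[0.8,1.5]$, and has $\varrho\in[1,1.4]$ at all times $\tau\ge1$.

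**Step 2 (the cluster attracts the box).** Let $\Phi_\tau$ be the flow of the field generated by this cluster. For $w\in\mathcal B$, the difference $\xi=\Phi_\tau(w)_i-Z_i(\tau)$ solves
$$\dot\xi=-4Q(Z)\big(\xi^2+3Z_i\xi+3Z_i^2-1\big)\xi .$$
The expression in parentheses is at least $\xi^2/4-1$. Thus $\log|\xi|$ grows at a bounded rate, and $\frac d{d\tau}|\xi|\le-|\xi|^3/16$ when $|\xi|\ge3$. In particular, $|\xi|\le3$ for all $\tau\ge1$.

By symmetry, $QZ_i$ has mean $0$ and $QZ_i^2$ has mean $\bar Q\varrho/2$. So $-\frac d{d\tau}\log|\xi|$ has mean $4\bar Q(\xi^2+\frac32\varrho-1)>\frac12$. For large $\Omega$, averaging gives $|\xi(\tau)|\le Ce^{-\tau/4}|\xi(0)|$.

Fix such an $\Omega$, then $R$. With $D=\operatorname{diam}\mathcal B$, fix $\tau_1\ge1$ such that, for every starting point $Z\in\mathcal A$,
$$|\Phi_{\tau_1}(w)-\Phi_{\tau_1}(Z)|\le\frac{|w-Z|}{4D}\qquad\text{for all }w\in\mathcal B. \tag{16}$$
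From now on, constants depend only on these choices, and not on $a,\lambda\le1$.

**Step 3 (little mass leaves the box).** Return to $\lambda>0$ and let $\Gamma(w)=\sum_i(|w_i|-R)_+^2$. While (15) holds, Itô's formula gives
$$\tfrac d{d\tau}\mathbb E\,\Gamma\le-2\lambda\,\mathbb E\,\Gamma+4\lambda a^2.$$
Initially $\mathbb E\,\Gamma\le2a^2$, so this bound persists. Hence $\mathbb P(w\notin\mathcal B)\le2a^2$ and $\mathbb E|w|\le C$.

**Step 4 (induction over time blocks).** Suppose (15) holds up to time $j\tau_1$, and that at this time
$$\mathbb E\min\{|w-Z|,1\}\le\epsilon\quad\text{for some }Z\in\mathcal A. \tag{17}$$
Compare $w$ with the cluster solution started at $Z$. The functions $S$ and $Q$ are bounded with bounded derivatives. Grönwall's inequality therefore gives $\mathbb E\min\{|w_\tau-Z_\tau|,1\}\le C(\epsilon+\sqrt\lambda)$ on the next block.

It follows that $(m_1,m_2,q)$ is within $C(\epsilon+\sqrt\lambda)$ of $(Z_1,Z_2,Q(Z))$. For small $\epsilon$ and $\lambda$, (15) holds throughout the block. The time-$\tau_1$ flow $\tilde\Phi$ of the actual field $\mathsf F$ is also within $C(\epsilon+\sqrt\lambda)$ of $\Phi_{\tau_1}$ in $C^1$.

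For small $\epsilon$ and $\lambda$, Step 1 then gives $\tilde Z:=\tilde\Phi(Z)\in\mathcal A$. By (16),
$$|\tilde\Phi(w)-\tilde Z|\le\frac{|w-Z|}{2D}\le\tfrac12\min\{|w-Z|,1\}\qquad\text{on }\mathcal B.$$
Noise and weight decay move the endpoint away from $\tilde\Phi(w_{j\tau_1})$ by at most $C\sqrt\lambda$ in expectation. With Step 3,
$$\mathbb E\min\{|w_{(j+1)\tau_1}-\tilde Z|,1\}\le\tfrac12\epsilon+2a^2+C\sqrt\lambda .$$

Fix $\epsilon$ small and set $a=\epsilon/4$. For all sufficiently large $B$, the right side is at most $\epsilon$, so (17) is restored. At time zero, (15) and (17) hold with $Z=w^\circ$. By induction, (15) holds for all time, which proves (b). ∎
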